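\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\Rt}{\mathcal R_\theta}
\newcommand{\rx}{\mathsf x}
\newcommand{\ru}{\mathsf u}
\newcommand{\rw}{\mathsf w}
\newcommand{\ry}{\mathsf y}

\begin{document}

\title{A Short Proof of the Time-Average Theorem for Risk-Sensitive
Control on Cones with Affine Bellman Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider entropic-risk control on a proper cone with nonnegative stage
costs. The Bellman operator is assumed to send each linear function in its
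effective domain to an affine function, with an attained minimum and
continuously varying coefficients. For this class, Al Ahdab and Leth gave
four equivalent conditions under which the optimal time-average cost is
determined by the smallest fixed point of a map on the dual cone. We give
a shorter, self-contained proof of their full theorem, for every real risk
parameter. The proof rests on one chain of inequalities between
finite-horizon costs. Large states in this chain give the smallest fixed
point, and long horizons give the optimal average cost. Neither
finite-horizon optimal policies nor order preservation of the dual-cone
map is needed. We also show that the continuity assumption can be dropped
for nonpositive risk parameters.
\end{abstract}

\section{Introduction}

Dynamic programming becomes a finite-dimensional computation when value
iteration stays within a finitely parameterized family of functions.
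Quadratic functions form such a family for the linear-quadratic regulator,
and linear functions do so for several classes of positive systems
\cite{Rantzer,LiRantzer,LiBertsekas}. Pates and Rantzer
\cite{PatesRantzer} treat both cases as deterministic problems on proper
cones. In \cite[Theorem~1]{PatesRantzer} and
\cite[Proposition~1]{LiBertsekas}, the optimal total cost is obtained as
the increasing limit of linear value iterates started at zero.

Persistent disturbances add a constant to each iterate, and the cost per
stage then becomes the natural criterion. Al Ahdab and Leth \cite{AL}
study this situation under the entropic risk. Their main result
\cite[Theorem~III.16]{AL} assumes nonnegative costs and a Bellman
minimization that, whenever finite, is attained and sends
$\lambda^\top x$ to $\Gamma(\lambda)+\Phi(\lambda)^\top x$, with $\Gamma$
and $\Phi$ continuous. It characterizes when $\Phi$ has a fixed point and
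shows that the smallest one solves the time-average problem.

The proof in \cite{AL}, which is the only one known to us, first solves
the finite-horizon problem with a general linear terminal cost through a
verification lemma. It also develops the order properties of $\Phi$ and
of its domain, and uses them to keep the recursion inside the domain and
below every supersolution. Five implications then give the equivalence,
and the finite-horizon solution is invoked again to evaluate the
stationary policy.

Most of this preparation can be avoided by comparing cost functions first
and passing to their coefficients afterwards. Let $J_N$ be the $N$th value
iterate from zero. If $\bar\lambda$ is a supersolution and
$J_N^{\bar\pi}$ is the $N$-stage cost of its stationary policy, then
\begin{equation}
\label{eq:intro}
J_N(x)\le J_N^{\bar\pi}(x)\le N\Gamma(\bar\lambda)+\bar\lambda^\top x.
\end{equation}
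The right-hand side is finite, so the recursion never leaves its domain.
Letting $x$ grow along a ray bounds the slope of $J_N$ by $\bar\lambda$,
which gives convergence and minimality. Letting $N$ grow, with
$\bar\lambda$ equal to the limiting slope, gives the average cost.

The individual tools are classical. Writing policy costs as compositions
of monotone operators, and bounding them by nonnegative supersolutions,
goes back to the work of Strauch \cite{Strauch} and Bertsekas
\cite{Bertsekas}. Iterating an optimality inequality is standard in
time-average risk-sensitive control \cite{Jaskiewicz}. Bounded orbits,
supersolutions, and limits along rays also appear in nonlinear
Perron--Frobenius theory \cite{GG}. The monotone limit is the one used in
\cite{PatesRantzer,LiBertsekas,AL}, and we retain the comparison of affine
functions and the Ces\`aro mean from \cite{AL}. Our contributions are the
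following.
\begin{enumerate}
\item[(i)] We derive every assertion of \cite[Theorem~III.16]{AL} from
\eqref{eq:intro}, under the assumptions listed above and without invoking
any result of \cite{AL} (Theorem~\ref{thm:main}).
\item[(ii)] As a supplement, we show that the theorem remains true without
continuity of $\Gamma$ and $\Phi$ when the risk parameter is nonpositive
(Proposition~\ref{prop:cont}).
\end{enumerate}

\section{Notation and Preliminaries}

Throughout, $\X\subseteq\R^n$ is a proper cone, that is, a closed, convex,
pointed cone with interior points. Inequalities between functions on $\X$
are pointwise. We identify a vector $\lambda\in\R^n$ with the function
$x\mapsto\lambda^\top x$ on $\X$, and a scalar with a constant function.
Thus $c+\lambda$ stands for $x\mapsto c+\lambda^\top x$, the dual cone is
$\X^\ast=\{\lambda:\lambda\ge0\}$, and $\lambda\le\mu$ is the order induced
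by $\X^\ast$. Evaluating at $sx$, dividing by $s$, and letting
$s\to\infty$ gives the \emph{slope rule}
\begin{equation}
\label{eq:slope}
c+\lambda\le d+\mu\quad\Longrightarrow\quad\lambda\le\mu
\end{equation}
for $c,d\in\R$ and $\lambda,\mu\in\R^n$. Since $\X$ spans $\R^n$, a
sequence of vectors converges if and only if it converges pointwise on
$\X$.

Fix a risk parameter $\theta\in\R$. Let $\varphi(y)=y$ if $\theta=0$ and
$\varphi(y)=e^{\theta y}$ otherwise, extended to $[0,\infty]$ by
continuity. The entropic risk of a random variable $\ry$ with values in
$[0,\infty]$ is $\Rt(\ry):=\varphi^{-1}(\E[\varphi(\ry)])$. It is monotone
in $\ry$, and for every constant $c\ge0$ the definition gives
\begin{equation}
\label{eq:shift}
\E[\varphi(c+\ry)]=\varphi\bigl(c+\Rt(\ry)\bigr),
\end{equation}
that is, $\Rt(c+\ry)=c+\Rt(\ry)$.

\section{Problem Formulation and Solution}

In this section, we recall the model of \cite{AL}, record two facts about
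finite horizons, and prove the theorem.

\subsection{Problem Setup and Assumptions}

The states, inputs, and disturbances take values in Euclidean spaces and
evolve according to
\[
\rx_{t+1}=f(\rx_t,\ru_t,\rw_t),\qquad \rx_0=x\in\X.
\]
Given the past, $\rw_t$ has law $P(\cdot\mid\rx_t,\ru_t)$, where $P$ is a
Markov kernel. The map $f$ and the real-valued stage cost $\ell(x,u,w)$
are Borel. Let $\mathcal A(x)$ consist of those inputs $u$ in a prescribed
set $\mathcal U(x)$ for which $f(x,u,\cdot)\in\X$ almost surely under
$P(\cdot\mid x,u)$.

\begin{assumption}
\label{ass:basic}
Each set $\mathcal A(x)$, $x\in\X$, is nonempty, and
$\ell(x,u,\cdot)\ge0$ almost surely under $P(\cdot\mid x,u)$ whenever
$u\in\mathcal A(x)$.
\end{assumption}

A \emph{decision rule} is a Borel map $a$ with $a(x)\in\mathcal A(x)$ for
all $x\in\X$. A \emph{policy} is a sequence $\pi=\{a_t\}_{t\ge0}$ of
decision rules, applied as $\ru_t=a_t(\rx_t)$. It is \emph{stationary} if
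all its rules coincide. The set of policies is denoted by $\Pi$. With
$S_N:=\sum_{t<N}\ell(\rx_t,\ru_t,\rw_t)$ and $\lambda\in\X^\ast$, put
\begin{gather}
J^\pi_{N,\lambda}(x):=\Rt(S_N+\lambda^\top\rx_N),\qquad
J_N^\pi:=J^\pi_{N,0},\notag\\
J^\star_{\mathrm{av}}(x):=\inf_{\pi\in\Pi}\limsup_{N\to\infty}
\frac{J_N^\pi(x)}{N}.\label{eq:av}
\end{gather}

For $g:\X\to[0,\infty]$, the Bellman operator is%
\footnote{For nonmeasurable $\ry$, read $\Rt(\ry)$ as the infimum of $\Rt$
over the measurable majorants of $\ry$. This keeps $\Rt$ monotone. The
convention serves only to define all the iterates $J_N$ in advance. Under
each condition of Theorem~\ref{thm:main}, they turn out to be affine.}
\[
(Tg)(x):=\inf_{u\in\mathcal A(x)}
\Rt\bigl(\ell(x,u,\rw)+g(f(x,u,\rw))\bigr),
\]
where $\rw\sim P(\cdot\mid x,u)$. For a decision rule $a$, let $T_ag$ be
the same expression with $u=a(x)$ in place of the infimum. These operators
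are monotone, satisfy $Tg\le T_ag$, and commute with the addition of a
constant $c\ge0$. Since $P$ is a kernel, $T_a$ maps Borel functions to
Borel functions. The value functions and the effective domain are
\[
J_N:=T^N0,\qquad
\D:=\{\lambda\in\X^\ast:T\lambda\text{ is finite on }\X\}.
\]

\begin{assumption}
\label{ass:affine}
To each $\lambda\in\D$ correspond $\Gamma(\lambda)\in\R$,
$\Phi(\lambda)\in\R^n$, and a decision rule $a(\cdot;\lambda)$ with
\[
T\lambda=T_{a(\cdot;\lambda)}\lambda=\Gamma(\lambda)+\Phi(\lambda).
\]
\end{assumption}

\begin{assumption}
\label{ass:cont}
Both $\Gamma$ and $\Phi$ are continuous on $\D$.
\end{assumption}

These are Assumptions III.1, III.6, and III.15 of \cite{AL}, with the
subscript $\theta$ suppressed. The integrability condition
\cite[Assumption~III.3]{AL} will not be needed. Starting from
$\lambda_0=0$ and $c_0=0$, and for as long as $\lambda_N\in\D$, set
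\begin{equation}
\label{eq:rec}
\lambda_{N+1}=\Phi(\lambda_N),\qquad c_{N+1}=c_N+\Gamma(\lambda_N).
\end{equation}

\subsection{Finite-Horizon Costs}

The following lemma is the only probabilistic step of the proof.

\begin{lemma}
\label{lem:tower}
Under Assumption~\ref{ass:basic}, for $\pi=\{a_t\}\in\Pi$,
$\lambda\in\X^\ast$, and $N\ge1$,
\begin{equation}
\label{eq:tower}
J_N\le J_N^\pi\le J^\pi_{N,\lambda}=T_{a_0}\cdots T_{a_{N-1}}\lambda.
\end{equation}
\end{lemma}
\begin{proof}
Let $g:\X\to[0,\infty]$ be Borel. Conditioning on
$\mathcal F_t:=\sigma(\rw_0,\ldots,\rw_{t-1})$ fixes $S_t$ and $\rx_t$,
so \eqref{eq:shift} gives
\[
\E\bigl[\varphi(S_{t+1}+g(\rx_{t+1}))\mid\mathcal F_t\bigr]
=\varphi\bigl(S_t+(T_{a_t}g)(\rx_t)\bigr).
\]
Both sides are nonnegative, so we may take expectations to get
\[
\Rt\bigl(S_{t+1}+g(\rx_{t+1})\bigr)=\Rt\bigl(S_t+(T_{a_t}g)(\rx_t)\bigr).
\]
Applying this for $t=N-1,\ldots,0$ gives the equality in
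\eqref{eq:tower}. The inequalities follow because the operators are
monotone, $T\le T_{a_t}$, and $0\le\lambda$.
\end{proof}

\begin{lemma}
\label{lem:affine}
Under Assumptions~\ref{ass:basic} and~\ref{ass:affine}, suppose that every
$J_N$ is finite on $\X$. Then, for all $N\ge0$,
\[
\lambda_N\in\D,\qquad J_N=c_N+\lambda_N,\qquad
\lambda_N\le\lambda_{N+1}.
\]
\end{lemma}
\begin{proof}
Suppose that $J_N=c_N+\lambda_N$ with $\lambda_N\ge0$, as is the case for
$N=0$. Then $c_N=J_N(0)\ge0$ and $J_{N+1}=c_N+T\lambda_N$. This function
is finite, so $\lambda_N\in\D$ and $J_{N+1}=c_{N+1}+\lambda_{N+1}$. Since
$J_N=T^N0\le T^NJ_1=J_{N+1}$, the slope rule gives
$\lambda_{N+1}\ge\lambda_N\ge0$, which completes the induction.
\end{proof}

\subsection{Time-Average Infinite-Horizon Problem}

We can now prove \cite[Theorem~III.16]{AL}.

\begin{theorem}[Al Ahdab and Leth]
\label{thm:main}
Let $\theta\in\R$, and let Assumptions~\ref{ass:basic}--\ref{ass:cont}
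hold. Then the four conditions below are equivalent.
\begin{enumerate}
\item[(i)] Every $J_N$ is finite on $\X$, and some $\bar\lambda\in\D$
satisfies $J_N-J_N(0)\le\bar\lambda$ for all $N\ge0$.
\item[(ii)] Some $\bar\lambda\in\D$ satisfies
$\Phi(\bar\lambda)=\bar\lambda$.
\item[(iii)] Some $\bar\lambda\in\D$ satisfies
$\Phi(\bar\lambda)\le\bar\lambda$.
\item[(iv)] Some $\bar\lambda\in\D$, $\bar\rho\ge0$, and stationary
$\bar\pi\in\Pi$ satisfy
$J^{\bar\pi}_{N,\bar\lambda}\le N\bar\rho+\bar\lambda$ for all $N\ge1$.
\end{enumerate}
When they hold, \eqref{eq:rec} is defined for all $N$, and $\lambda_N$
converges to a fixed point $\lambda_\star\in\D$ of $\Phi$. This point lies
below every $\bar\lambda$ as in {\rm(iii)}, so it is the smallest fixed
point in $\D$. Moreover, with $\rho_\star:=\Gamma(\lambda_\star)$,
\begin{equation}
\label{eq:concl}
\sup_{N\ge0}\bigl(J_N-J_N(0)\bigr)=\lambda_\star,\qquad
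J^\star_{\mathrm{av}}=\rho_\star,
\end{equation}
and the stationary policy $\pi_\star$ with rule $a(\cdot;\lambda_\star)$
attains the infimum in \eqref{eq:av} for every $x\in\X$.
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii).

To prove (iii)$\Rightarrow$(iv), let $\bar\pi$ repeat the rule
$\bar a:=a(\cdot;\bar\lambda)$, and let
$\bar\rho:=\Gamma(\bar\lambda)=(T\bar\lambda)(0)\ge0$. Then
$T_{\bar a}\bar\lambda=\bar\rho+\Phi(\bar\lambda)\le\bar\rho+\bar\lambda$.
Applying $T_{\bar a}$ repeatedly and using \eqref{eq:tower}, we obtain
$J^{\bar\pi}_{N,\bar\lambda}=T_{\bar a}^N\bar\lambda
\le N\bar\rho+\bar\lambda$.

To prove (iv)$\Rightarrow$(i), combine (iv) with \eqref{eq:tower} to get
\begin{equation}
\label{eq:chain}
J_N\le J_N^{\bar\pi}\le N\bar\rho+\bar\lambda.
\end{equation}
Hence every $J_N$ is finite, and $J_N=c_N+\lambda_N$ by
Lemma~\ref{lem:affine}. The slope rule applied to \eqref{eq:chain} gives
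$J_N-J_N(0)=\lambda_N\le\bar\lambda$.

To prove (i)$\Rightarrow$(ii), note that by Lemma~\ref{lem:affine} the
sequence $\lambda_N=J_N-J_N(0)$ lies in $\D$ and is nondecreasing. It is
bounded above by $\bar\lambda$, so it converges to a vector
\begin{equation}
\label{eq:sup}
\lambda_\star=\sup_{N\ge0}\bigl(J_N-J_N(0)\bigr),\qquad
0\le\lambda_\star\le\bar\lambda.
\end{equation}
As $T\lambda_\star\le T\bar\lambda<\infty$, we have $\lambda_\star\in\D$.
By continuity,
\begin{equation}
\label{eq:lim}
\lambda_{N+1}=\Phi(\lambda_N)\to\Phi(\lambda_\star),\qquad
\Gamma(\lambda_N)\to\rho_\star,
\end{equation}
and therefore $\Phi(\lambda_\star)=\lambda_\star$.

The vector $\bar\lambda$ was not changed on the way from (iii) to
\eqref{eq:sup}. Thus $\lambda_\star\le\bar\lambda$ for every $\bar\lambda$
as in (iii).

Finally, every $\pi\in\Pi$ satisfies
$J_N^\pi\ge J_N\ge c_N=\sum_{k<N}\Gamma(\lambda_k)$, while
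\eqref{eq:chain} with $\bar\lambda=\lambda_\star$ reads
$J_N^{\pi_\star}\le N\rho_\star+\lambda_\star$. Since
$c_N/N\to\rho_\star$ by \eqref{eq:lim}, dividing by $N$ gives
\[
\limsup_{N\to\infty}\frac{J_N^{\pi_\star}}{N}\le\rho_\star\le
\liminf_{N\to\infty}\frac{J_N^\pi}{N}.
\]
Hence $J^\star_{\mathrm{av}}=\rho_\star$, and $\pi_\star$ is optimal.
\end{proof}

\begin{remark}
The saving comes from the direct implication (iv)$\Rightarrow$(i). In
\cite{AL}, condition (iv) is a side branch of the proof, and the way back
from it uses only $N=1$. Here it is used for all $N$, so the iterates are
known to be finite before the recursion is examined. This removes the need
for order preservation of $\Phi$ \cite[Lemma~III.12]{AL} and for the
invariance argument of \cite[Remark~III.14]{AL}. The same inequality
bounds the cost of $\pi_\star$, so the finite-horizon problem need not be
solved. Of \cite[Lemma~III.2 and Proposition~III.13]{AL}, only the parts
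proved in Lemmas~\ref{lem:tower} and~\ref{lem:affine} remain.
\end{remark}

\begin{remark}
As in \cite{AL}, we defined $J_N$ by value iteration. The theorem is
unchanged if $J_N$ is read as $\inf_\pi J_N^\pi$. Indeed, if these infima
are all finite, then so are the iterates, by \eqref{eq:tower}. If the
iterates are all finite, then Lemma~\ref{lem:affine} gives
$T_{a(\cdot;\lambda_k)}J_k=J_{k+1}$, and the rules
$a_t=a(\cdot;\lambda_{N-1-t})$, $t<N$, give $J_N^\pi=J_N$ in
\eqref{eq:tower}.
\end{remark}

\section{Continuity and Nonpositive Risk Parameters}

This section is not needed for the proof above. It shows that one of the
hypotheses is redundant in the risk-neutral and risk-seeking cases.
Comparing value iterates with multiples of a limiting function is in the
spirit of Whittle's bridging condition \cite{Whittle}, and the geometric
step is a version, for increasing sequences, of condition~G in
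\cite{BNS}.

\begin{proposition}
\label{prop:cont}
If $\theta\le0$, then Theorem~\ref{thm:main} holds under
Assumptions~\ref{ass:basic} and~\ref{ass:affine} alone.
\end{proposition}
\begin{proof}
Continuity was used only to obtain \eqref{eq:lim}. At that point, we knew
that $\lambda_N,\lambda_\star\in\D$, $0\le\lambda_N\le\lambda_\star$, and
$\lambda_N\to\lambda_\star$. Fix $\tau\in(0,1)$.

The set $B:=\{v\in\R^n:-\lambda_\star\le v\le\lambda_\star\}$ is convex
and symmetric, so it is a neighborhood of $0$ in its linear span. The
vectors $\lambda_\star-\lambda_N$ belong to $B$ and tend to $0$. For large
$N$ they therefore belong to $(1-\tau)B$, which gives
$\tau\lambda_\star\le\lambda_N$.

Next, $\Rt(\tau\ry)\ge\tau\Rt(\ry)$ for $\ry\ge0$. For $\theta=0$ this is
an equality. For $\theta<0$, take logarithms in Jensen's inequality
$\E[e^{\theta\tau\ry}]\le(\E[e^{\theta\ry}])^\tau$ and divide by $\theta$.
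Since $\ell\ge\tau\ell$ almost surely, it follows that for large $N$
\[
\tau\,T\lambda_\star\le T(\tau\lambda_\star)\le T\lambda_N\le
T\lambda_\star.
\]
As $\tau$ is arbitrary, $\Gamma(\lambda_N)+\Phi(\lambda_N)$ converges
pointwise to $\Gamma(\lambda_\star)+\Phi(\lambda_\star)$. Evaluating at
$x=0$ gives the second limit in \eqref{eq:lim}, and subtracting it gives
the first.
\end{proof}

\begin{remark}
In the positive-semidefinite example of \cite[Sec.~VI-A]{AL}, the map
$\Phi$ contains a pseudoinverse, and its continuity has to be checked when
the input weight is singular. For $\theta\le0$,
Proposition~\ref{prop:cont} makes Theorem~\ref{thm:main} available without
this check.
\end{remark}

\section{Conclusion}

We gave a short proof of the time-average theorem of Al Ahdab and Leth for
problems on proper cones with nonnegative costs and an attained,
continuous, affine Bellman minimization. Once policy costs are written as
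compositions of monotone operators, the chain \eqref{eq:chain} controls
the domain of the recursion, its limit, and the optimal average cost. For
$\theta\le0$, the continuity assumption can be omitted. For $\theta>0$,
the proof uses it only along the sequence $\lambda_N$.

\end{document}
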